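\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bz}{\bm z}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title[Generic Uniqueness and Dense Nonuniqueness]{Generic Uniqueness and Dense Nonuniqueness in Bilinear Tracking Control of an Advection-reaction-diffusion System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an advection-reaction-diffusion equation with homogeneous Dirichlet conditions in dimension $d\ge2$, controlled by a square integrable divergence-free velocity, with a cost that contains a distributed tracking term. The existence theorem of Glowinski, Song, Yuan and Yue for this problem leaves uniqueness undecided. For any bounded domain and $L^2$ data, we show that the optimal control is unique unless the target lies on one of countably many Lipschitz hypersurfaces. Our main result is that, for smooth domains and bounded sources, the exceptional data are nevertheless dense. In every dimension $d\ge2$, the smooth pairs of initial state and target with several globally optimal controls are dense in $L^2\times L^2$. If $d\ge4$ and a nonzero $C^2$ initial state vanishing on the boundary is fixed, the exceptional targets alone are dense in $L^2$. This threshold is sharp. For $d=2,3$ and no terminal cost, the optimal control is unique and Lipschitz continuous in the target on an $L^2$ ball around the uncontrolled state.
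\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and Motivation}
A temperature or a concentration can be steered by stirring the fluid that carries it. The control then multiplies the gradient of the state, and the resulting optimization problem is not convex. Problems of this kind arise in mixing \cite{Liu}, optical flow \cite{BM} and convective cooling \cite{HLW}. For bounded initial states, existence, optimality conditions, and uniqueness under additional restrictions are obtained in \cite{BM} with an $L^2$ control cost and in \cite{HLW} with an $H^1$ control cost. Glowinski, Song, Yuan and Yue \cite{GSYY} consider $L^2$ controls and $L^2$ data in arbitrary dimension. Their main theorem asserts that an optimal control exists. They derive the optimality system formally, and remark that uniqueness cannot be guaranteed.

For other nonconvex tracking problems, uniqueness is known when the adjoint state is small \cite{ADH}. Pighin \cite{Pighin} constructed targets with several global minimizers for semilinear elliptic equations. Christof and Hafemeyer \cite{CH} proved nonuniqueness for every weakly continuous, non-affine control-to-state map, provided that both a desired state and a desired control may be chosen. They point out that their result fails in general if the desired control is fixed to be zero, as it is in \cite{GSYY}, and that it does not say how often nonuniqueness occurs.

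The corresponding question for nearest points has a long history. In a separable Hilbert space, the points with several nearest points in a given set form a small set \cite{Z83}. They can still be dense, as Zamfirescu \cite{Zam} showed for typical compact subsets of Euclidean space. We show that both phenomena occur for the problem of \cite{GSYY}. We are not aware of an earlier density result of this kind for velocity controls.

\subsection{Model}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with boundary $\Gamma$. Put $Q_s=\Omega\times(0,s)$ and $Q=Q_T$, where $0<T<\infty$, and let
\[
\U=\{\bv\in[L^2(Q)]^d:\ \nabla\cdot\bv=0\},\qquad
L_{\bv}=\partial_t-\nu\nabla^2+\bv\cdot\nabla+a_0,
\]
with constants $\nu>0$ and $a_0\in\mathbb R$. The state $y=S_\phi(\bv)$ solves
\begin{equation}\label{state}
L_{\bv}y=f\ \text{ in }Q,\qquad y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=\phi .
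\end{equation}
The boundary condition is homogeneous, as in the analysis of \cite[Section 2]{GSYY}. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and add a subscript for $L^2$ of a space-time set. The problem is
\begin{equation}\tag{BCP}
\min_{\bv\in\U}J_\phi(\bv),\qquad
J_\phi(\bv)=\frac12\|\bv\|_Q^2+\frac{\alpha_1}2\|y-y_d\|_Q^2+\frac{\alpha_2}2\|y(T)-y_T\|^2 .
\end{equation}
Throughout, $f,y_d\in L^2(Q)$, $\phi,y_T\in L^2(\Omega)$, $\alpha_1>0$ and $\alpha_2\ge0$. ``Optimal'' always means globally optimal. Only $\phi$ and the target $y_d$ will vary, and we drop the subscript $\phi$ when it is fixed. Our object of study is
\[
\N(\phi)=\{y_d\in L^2(Q):\ \text{(BCP) has more than one optimal control}\}.
\]

\subsection{Difficulties and Goals}
Without further assumptions, we prove that $\N(\phi)$ is covered by countably many Lipschitz hypersurfaces, and that it is empty only if $\phi=0$ and $f=0$ (Theorems \ref{generic} and \ref{nonempty}). These two results adapt classical convexity arguments. Our main contribution concerns smooth $\Gamma$ and bounded $f$. Let $\mathcal D=\{\phi\in C^2(\overline\Omega):\phi|_\Gamma=0\}$. Theorems \ref{local} and \ref{main} give the following.
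\begin{enumerate}
\item For every $d\ge2$, the smooth pairs $(\phi,y_d)$ with $y_d\in\N(\phi)$ are dense in $L^2(\Omega)\times L^2(Q)$.
\item For $d\ge4$ and every $\phi\in\mathcal D\setminus\{0\}$, the smooth targets in $\N(\phi)$ are dense in $L^2(Q)$.
\item For $d\le3$, $\alpha_2=0$ and $\phi\in\mathcal D$, the set $\N(\phi)$ misses a ball around $S_\phi(\bm0)$.
\end{enumerate}

\subsubsection{Difficulties Caused by Rough Controls}
The existence proof in \cite{GSYY} uses a bound on $\partial_ty$ in $L^2(0,T;H^{-1}(\Omega))$. For $L^2$ data the energy estimate does not provide this bound, since it only places $\bv\cdot\nabla y$ in $L^1(Q)$. We therefore work with the material derivative, and include proofs of existence and of the optimality conditions.

\subsubsection{Difficulties in Finding Several Minimizers}
Near arbitrary data there is no symmetry to exploit, and the optimal control is unknown. We argue by contradiction. If uniqueness holds on a ball of targets, the midpoint of two nearly optimal states must be very close to a nearly optimal state. We then stir a small ball in such a way that the midpoint is almost constant in space but increases in time. A velocity of moderate energy cannot produce this behavior. In the critical dimension $d=4$, this argument only gives a uniform gradient bound for optimal states. We contradict that bound by perturbing the target on many different scales.

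\subsection{Organization}
Section \ref{s2} treats existence, optimality conditions and generic uniqueness. Section \ref{s3} proves a regularity lemma and local uniqueness for $d\le3$. The density results are proved in Section \ref{s4}, and Section \ref{s5} lists the questions that remain.

\section{Existence, first-order optimality conditions and generic uniqueness}\label{s2}
No regularity of $\Gamma$ is needed in this section.

\subsection{Preliminaries}
The next two lemmas collect known techniques. See \cite{Porretta} for continuity in time, \cite{BCC} for well-posedness with $L^2$ velocities on the torus, and \cite{Nash} for the smoothing estimate. For $\bv\in\U$, put $D_{\bv}=\partial_t+\bv\cdot\nabla$ and
\[
\W_{\bv}=\{\theta\in L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega)):\ D_{\bv}\theta\in L^2(0,T;H^{-1}(\Omega))\}.
\]

\begin{lemma}\label{chain}
Every $\theta\in\W_{\bv}$ belongs to $C([0,T];L^2(\Omega))$. If $\beta\in C^2(\mathbb R)$, $\beta(0)=\beta'(0)=0$ and $\beta''$ is bounded, then for all $s,t\in[0,T]$,
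\begin{equation}\label{ch}
\int_\Omega\beta(\theta(t))\,dx-\int_\Omega\beta(\theta(s))\,dx=\int_s^t\langle D_{\bv}\theta,\beta'(\theta)\rangle\,dt'.
\end{equation}
\end{lemma}
\begin{proof}
We have $\partial_t\theta=F+G$, where $F=D_{\bv}\theta\in L^2(0,T;H^{-1})$ and $G=-\bv\cdot\nabla\theta\in L^1(Q)$. Such a decomposition persists after even reflection of $\theta$ at $t=0$ and $t=T$. Let a subscript $k$ denote mollification in time. If $\beta'$ is bounded, then $\beta'(\theta_k(t))\in H_0^1\cap L^\infty$ and
\[
\frac d{dt}\int_\Omega\beta(\theta_k)\,dx=\langle F_k,\beta'(\theta_k)\rangle+\int_\Omega G_k\beta'(\theta_k)\,dx .
\]
The same formula for $\theta_k-\theta_l$, with $\beta(s)=\sqrt{1+s^2}-1$, shows that $\int_\Omega\beta(\theta_k-\theta_l)\,dx\to0$ in $W^{1,1}(0,T)$. Hence $\theta_k\to\theta$ in $C([0,T];L^1(\Omega))$.

Along a subsequence, $\beta'(\theta_k)\to\beta'(\theta)$ in $L^2(0,T;H_0^1)$ and boundedly almost everywhere. Moreover $\int_\Omega\bv\cdot\nabla\beta(\theta)\,dx=0$ for a.e.\ $t$, because $\beta(\theta)\in H_0^1$. This proves \eqref{ch} for bounded $\beta'$. The general case follows by cutting off $\beta''$ and using dominated convergence. Finally, $\theta$ is weakly continuous in $L^2(\Omega)$, and its norm is continuous by \eqref{ch} with $\beta(s)=s^2/2$.
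\end{proof}

The choice $\beta(s)=s^2/2$ and polarization give, for elements of $\W_{\bv}$,
\begin{gather}
\frac12\frac d{dt}\|\theta\|^2+\nu\|\nabla\theta\|^2+a_0\|\theta\|^2=\langle L_{\bv}\theta,\theta\rangle,\label{energy}\\
\frac d{dt}(\theta_1,\theta_2)=\langle D_{\bv}\theta_1,\theta_2\rangle+\langle D_{\bv}\theta_2,\theta_1\rangle.\label{product}
\end{gather}

\begin{lemma}\label{linear}
For $\bv\in\U$, $h\in L^2(Q)$ and $\theta_0\in L^2(\Omega)$, there is exactly one $\theta\in\W_{\bv}$ with $L_{\bv}\theta=h$ and $\theta(0)=\theta_0$. For $1\le m\le n\le\infty$ and $\gamma=\frac d2(\frac1m-\frac1n)$,
\begin{equation}\label{nash}
\|\theta(t)\|_{L^n}\le Ct^{-\gamma}\|\theta_0\|_{L^m}+C\int_0^t(t-s)^{-\gamma}\|h(s)\|_{L^m}\,ds,
\end{equation}
with $C$ independent of $\bv$. If $(\bv_k,h_k,\theta_{0,k})\rightharpoonup(\bv,h,\theta_0)$ weakly in $L^2$, then $\theta_k\to\theta$ strongly in $L^2(Q)$ and $\theta_k(T)\rightharpoonup\theta(T)$ weakly in $L^2(\Omega)$.
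\end{lemma}
\begin{proof}
Uniqueness follows from \eqref{energy}. For existence, use Galerkin's method with a basis in $C_c^\infty(\Omega)$ whose span is $C^1$-dense in that space. The advection matrix is skew-symmetric with entries in $L^2(0,T)$. The approximations therefore satisfy the usual energy bound, and a weak limit is a solution.

For \eqref{nash}, multiplication by $\exp(a_0t)$ reduces matters to $a_0=0$. Let $U(t,s)$ be the solution operator for $h=0$. By \eqref{product}, its adjoint is the solution operator of the time-reversed equation, which has the same form. Convex approximations of $|s|$ in \eqref{ch} show that both operators contract $L^1$. By duality, both contract $L^\infty$. Nash's inequality $\|\theta\|^{2+4/d}\le C\|\nabla\theta\|^2\|\theta\|_{L^1}^{4/d}$ and \eqref{energy} bound their norms from $L^1$ to $L^2$ by $C(t-s)^{-d/4}$. Duality, composition and interpolation give the bound $C(t-s)^{-\gamma}$ from $L^m$ to $L^n$. Duhamel's formula, a consequence of \eqref{product}, yields \eqref{nash}.

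In the last assertion, $\theta_k$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$, and $\partial_t\theta_k$ is bounded in $L^1(0,T;H^{-d}(\Omega))$. By \cite[Corollary 4]{Simon}, the sequence is relatively compact in $L^2(Q)$. We can thus pass to the limit in $\iint_Q\theta_k\bv_k\cdot\nabla\varphi$ for $\varphi\in C_c^\infty(\Omega\times[0,T])$. The weak formulation then identifies the limits of $\theta_k$ and $\theta_k(T)$.
\end{proof}

In particular, the states are bounded in $C([0,T];L^2(\Omega))$ uniformly in $\bv$. They are uniformly bounded in $L^\infty(Q)$ if $\phi$ and $f$ are bounded.

\subsection{Existence of Optimal Controls}
\begin{theorem}\label{exist}
Problem (BCP) has an optimal control. Every minimizing sequence has a subsequence that converges strongly to an optimal control. Two optimal controls with the same state coincide.
\end{theorem}
\begin{proof}
A minimizing sequence is bounded, so a subsequence converges weakly. By Lemma \ref{linear}, each of the three terms of $J$ is weakly lower semicontinuous. Hence the limit is optimal and each term converges. In particular the norms of the controls converge, and the convergence is strong. If two optimal controls have the same state, their mean has that state too. Strict convexity of $\|\cdot\|_Q^2$ then forces them to be equal.
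\end{proof}

\subsection{First-order Optimality Conditions}
The adjoint state of a control $\bu$ with state $y=S_\phi(\bu)$ is the solution $p\in\W_{\bu}$ of
\[
-D_{\bu}p-\nu\nabla^2p+a_0p=\alpha_1(y-y_d),\qquad p(T)=\alpha_2(y(T)-y_T).
\]
Lemma \ref{linear} applies to it after time reversal.

Let $\bz\in\U$, $\psi\in L^2(\Omega)$, $y'=S_{\phi+\psi}(\bu+\bz)$ and $w=y'-y$, and suppose that $y'\bz\in[L^2(Q)]^d$. Then $L_{\bu}w=-\nabla\cdot(y'\bz)$, so $w\in\W_{\bu}$. By \eqref{product},
\begin{equation}\label{dual}
\alpha_1(y-y_d,w)_{Q_s}+(p(s),w(s))=(p(0),\psi)+\iint_{Q_s}y'\bz\cdot\nabla p .
\end{equation}
Taking $s=T$, we obtain the exact expansion
\begin{equation}\label{expand}
\begin{split}
J_{\phi+\psi}(\bu+\bz)-J_\phi(\bu)={}&(p(0),\psi)+\iint_Q\bigl(\bu+(y+w)\nabla p\bigr)\cdot\bz\\
&+\frac12\|\bz\|_Q^2+\frac{\alpha_1}2\|w\|_Q^2+\frac{\alpha_2}2\|w(T)\|^2 .
\end{split}
\end{equation}

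\begin{theorem}\label{first}
An optimal control $\bu$ satisfies $\iint_Q(\bu-p\nabla y)\cdot\bz=0$ for every bounded $\bz\in\U$. If $\phi$ and $f$ are bounded, then
\begin{equation}\label{EL}
\iint_Q(\bu+y\nabla p)\cdot\bz=0\qquad\text{for every }\bz\in\U .
\end{equation}
\end{theorem}
\begin{proof}
In either case, apply \eqref{expand} with $\psi=0$ and with $\lambda\bz$ in place of $\bz$. Since $L_{\bu+\lambda\bz}w=-\lambda\nabla\cdot(y\bz)$, identity \eqref{energy} gives $\sup_t\|w(t)\|=O(|\lambda|)$. Hence $\iint_Qw\bz\cdot\nabla p\to0$ as $\lambda\to0$, where in the second case we use that $w$ is uniformly bounded. Dividing by $\lambda$ gives the identity in \eqref{EL}. For bounded $\bz$ we also have $\iint_Q\bz\cdot\nabla(yp)=0$, because $yp\in W_0^{1,1}(\Omega)$ for a.e.\ $t$.
\end{proof}

\subsection{Generic Uniqueness}
Replacing $y_d$ by $y_d+\eta$ changes $J(\bv)$, up to a constant, into
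\begin{equation}\label{tilt}
J(\bv)-\alpha_1(\eta,S(\bv))_Q .
\end{equation}
A Lipschitz hypersurface is the graph of a Lipschitz function over a closed hyperplane. We use Zaj\'\i\v cek's theorem \cite{Z79}: a continuous convex function on a separable Banach space is G\^ateaux differentiable outside a countable union of Lipschitz hypersurfaces.

\begin{theorem}\label{generic}
The set $\N(\phi)$ is covered by countably many Lipschitz hypersurfaces, and so is of the first category. Any map that assigns an optimal control to each target is discontinuous at every point of $\N(\phi)$.
\end{theorem}
\begin{proof}
The function $y_d\mapsto\frac{\alpha_1}2\|y_d\|_Q^2-\min J$ is a finite-valued supremum of continuous affine functions. It is therefore convex and continuous. For each optimal state $y$, the element $\alpha_1y$ is a subgradient. At a point of differentiability the optimal state is thus unique, and so is the optimal control by Theorem \ref{exist}.

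If $y$ and $y^s$ are optimal states for $y_d$ and $y_d+s\eta$, with $s>0$, then \eqref{tilt} gives $(\eta,y^s-y)_Q\ge0$. If the selection is continuous at $y_d$, let $s\to0$. Since $\eta$ is arbitrary, every optimal state for $y_d$ equals the selected one. Hence $y_d\notin\N(\phi)$.
\end{proof}

The next lemma is our tool for detecting points of $\N(\phi)$. It is a local, quantitative form of the principle that unique nearest points force convexity \cite{Klee}, which also underlies \cite{CH}.

\begin{lemma}\label{mid}
Let $\eps>0$, and assume that $y_d+\eta\notin\N(\phi)$ for all $\eta\in C_c^\infty(Q)$ with $\|\eta\|_Q\le\eps$. Let $\bv_0,\bv_1\in\U$ and $\bar y=\frac12(S(\bv_0)+S(\bv_1))$. Then some $\bv\in\U$ satisfies
\begin{equation}\label{mideq}
J(\bv)+\alpha_1\eps\|S(\bv)-\bar y\|_Q\le\tfrac12\bigl(J(\bv_0)+J(\bv_1)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $X\subset C_c^\infty(Q)$ be a finite-dimensional subspace, with orthogonal projection $\Pi$. The function
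\[
\Phi(\eta)=\min_{\bv\in\U}\bigl[J(\bv)-\alpha_1(\eta,S(\bv)-\bar y)_Q\bigr]
\]
is Lipschitz, since the states are bounded in $L^2(Q)$. Testing with $\bv_0$ and $\bv_1$ shows that $\Phi$ never exceeds the right side of \eqref{mideq}. Let $\eta_*$ maximize $\Phi$ on the ball $\{\eta\in X:\|\eta\|_Q\le\eps\}$. By assumption, the minimizer $\bv_*$ in the definition of $\Phi(\eta_*)$ is unique.

For $\eta$ in the ball and $0<s<1$, let $\bv^s$ be the minimizer at $\eta_s=\eta_*+s(\eta-\eta_*)$. Then
\[
\Phi(\eta_*)\ge\Phi(\eta_s)\ge\Phi(\eta_*)-s\alpha_1(\eta-\eta_*,S(\bv^s)-\bar y)_Q .
\]
As $s\to0$, the controls $\bv^s$ are minimizing for the target $y_d+\eta_*$, so they converge to $\bv_*$. Thus $(\eta-\eta_*,S(\bv_*)-\bar y)_Q\ge0$ on the ball. Minimizing over $\eta$, we find
\[
\Phi(\eta_*)=J(\bv_*)+\alpha_1\eps\|\Pi(S(\bv_*)-\bar y)\|_Q .
\]
Now let $X$ run through an increasing sequence with dense union. The controls $\bv_*$ stay bounded, and by Lemma \ref{linear} any weak limit satisfies \eqref{mideq}.
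\end{proof}

\begin{theorem}\label{nonempty}
The set $\N(\phi)$ is empty if and only if $\phi=0$ and $f=0$.
\end{theorem}
\begin{proof}
If $\phi=0$ and $f=0$, all states vanish and $\bm0$ is the only optimal control. Otherwise $\partial_jS(\bm0)\not\equiv0$ for some $j$, so the constant field $\bm e_j$ satisfies $S(\bm e_j)\ne S(\bm0)$. By \eqref{energy}, the strictly convex functional
\[
\theta\mapsto\frac12\exp(2a_0T)\|\theta(T)\|^2+\int_0^T\exp(2a_0t)\bigl(\nu\|\nabla\theta\|^2-(f,\theta)\bigr)dt
\]
equals $\frac12\|\phi\|^2$ at every state. Hence the midpoint $\bar y$ of $S(\bm0)$ and $S(\bm e_j)$ is not a state. If $\N(\phi)$ were empty, Lemma \ref{mid} with $\eps\to\infty$ would give a bounded sequence in $\U$ whose states tend to $\bar y$. This contradicts Lemma \ref{linear}.
\end{proof}

\section{Regularity of optimal states and local uniqueness}\label{s3}
From now on, $\Gamma$ is of class $C^\infty$, $f\in L^\infty(Q)$, $\phi\in\mathcal D$, and $q=d+3$.

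\subsection{Regularity on an Initial Time Interval}
We use the following standard facts.

(F1) The orthogonal projection $P$ of $[L^2(\Omega)]^d$ onto the divergence-free fields is $P\bm F=\bm F-\nabla\lambda$, where $\nabla^2\lambda=\nabla\cdot\bm F$ and $\lambda|_\Gamma=0$. For $1<m<\infty$, it is bounded on $L^m$ and annihilates $\nabla W_0^{1,m}(\Omega)$ \cite{Simader}.

(F2) Let $m\in\{2,q\}$, $\bv\in[L^q(Q_s)]^d$ and $h\in L^m(Q_s)$, and let $\theta_0\in W^{2-2/m,m}(\Omega)$ vanish on $\Gamma$. Then the Dirichlet problem $L_{\bv}\theta=h$, $\theta(0)=\theta_0$ has a solution in $W_m^{2,1}(Q_s)$, depending boundedly on $(h,\theta_0)$ \cite[Chapter IV, Theorem 9.1]{LSU}.

(F3) For some $\gamma>0$, the space $W_q^{2,1}(Q_s)$ embeds in $C^{1+\gamma,(1+\gamma)/2}(\overline{Q_s})$, and its time traces lie in $W^{2-2/q,q}(\Omega)$. With $n=2(d+2)/d$, the gradient maps $W_2^{2,1}(Q)$ boundedly into $L^n(Q)$, and $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$ embeds in $L^n(Q)$ \cite[Chapter II, \S3]{LSU}.

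\begin{lemma}\label{reg}
Let $\bu$ be an optimal control, with state $y$ and adjoint state $p$.
\begin{enumerate}
\item[(i)] There are $\delta,K>0$, independent of $y_d$, $\bu$ and $s\le T$, such that $\|p\|_{L^q(Q_s)}\le\delta$ implies $y\in W_q^{2,1}(Q_s)$ and $|\nabla y|\le K$ in $Q_s$.
\item[(ii)] If $y_d$ is bounded, then $t_*=\sup\{s<T:y\in W_q^{2,1}(Q_s)\}$ is positive. For $s<t_*$, we have $\bu\in[L^q(Q_s)]^d$, and $\nabla p$ is bounded in $Q_s$. If $\nabla y$ is bounded in $Q_{t_*}$, then $t_*=T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $1/m=1/2+1/q$. Since $y$ is bounded, $yp\in W_0^{1,m}(\Omega)$ for a.e.\ $t<s$. Thus \eqref{EL} and (F1) give
\begin{equation}\label{feedback}
\bu=-P(y\nabla p)=P(p\nabla y)\quad\text{in }Q_s.
\end{equation}
Consider functions $\theta$ that vanish on $\Gamma$ and are continuous on $\overline{Q_s}$ together with $\nabla\theta$, with the norm $\|\nabla\theta\|_{L^\infty}$. Let $\mathcal T\theta$ solve the Dirichlet problem
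\[
L_{\bm0}\mathcal T\theta=f-P(p\nabla\theta)\cdot\nabla\theta,\qquad\mathcal T\theta(0)=\phi .
\]
Fix $K\ge1+2\|\nabla S(\bm0)\|_{L^\infty(Q)}$. Extend the quadratic term by zero to $Q$ and use (F1)--(F3). On the ball of radius $K$, the map $\mathcal T$ is then bounded by $K/2+C\delta K^2$, and its Lipschitz constant is at most $2C\delta K$. For small $\delta$ it has a fixed point $\theta\in W_q^{2,1}(Q_s)$.

The difference $w=y-\theta$ satisfies $L_{\bu}w=-P(p\nabla w)\cdot\nabla\theta\in L^2(Q_s)$ and $w(0)=0$. Put $[w]^2=\sup_{t\le s}\|w(t)\|^2+\|\nabla w\|_{Q_s}^2$. The conjugate exponent $m'$ is less than $2(d+2)/d$, so \eqref{energy} gives
\[
[w]^2\le CK\delta\|\nabla w\|_{Q_s}\|w\|_{L^{m'}(Q_s)}\le CK\delta[w]^2 .
\]
Hence $y=\theta$ if $\delta$ is small.

(ii) By \eqref{nash}, $p$ is bounded in $Q_s$ for every $s<T$. Part (i) gives $t_*>0$, and \eqref{feedback} gives $\bu\in[L^q(Q_s)]^d$ for $s<t_*$. To bound $\nabla p$ in $Q_s$, multiply $p$ by a smooth function of time that equals one on $[0,s]$ and vanishes from some time $s'<t_*$ on. Then apply (F2), (F3) and uniqueness to the time-reversed equation of the product.

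Suppose that $t_*<T$ and that $\nabla y$ is bounded in $Q_{t_*}$. Then $\bu\cdot\nabla y\in L^q(Q_{t_*})$, so $y\in W_q^{2,1}(Q_{t_*})$ and $y(t_*)\in W^{2-2/q,q}(\Omega)$. The proof of (i) needs no more than this of the initial state. It extends the regularity of $y$ beyond $t_*$, a contradiction.
\end{proof}

\subsection{Local Uniqueness in Two and Three Dimensions}
\begin{theorem}\label{local}
Let $\Gamma$ be smooth, $f\in L^\infty(Q)$, $\phi\in\mathcal D$, $d\in\{2,3\}$ and $\alpha_2=0$. There is $\rho>0$ such that, on the ball $\|y_d-S(\bm0)\|_Q\le\rho$, the optimal control is unique and is a Lipschitz function of $y_d$ from $L^2(Q)$ to $\U$.
\end{theorem}
\begin{proof}
Let $\bu$ be optimal for a target in the ball. From $J(\bu)\le J(\bm0)$ we get $\|y-y_d\|_Q\le\rho$. For $d\le3$ we have $\frac d2(\frac12-\frac1q)<\frac12+\frac1q$. Hence \eqref{nash} and Young's convolution inequality give $\|p\|_{L^q(Q)}\le C\rho$. For small $\rho$, Lemma \ref{reg}(i) and \eqref{feedback} yield $|\nabla y|\le K$ and $\|\bu\|_{L^q(Q)}\le C\rho$.

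Let $\bu'=\bu+\bz$, with state $y+w$, be optimal for a target $y_d'$ in the ball. It satisfies the same bounds, and $L_{\bm0}w=-\bu'\cdot\nabla w-\bz\cdot\nabla y$. With $n=2(d+2)/d$, facts (F2) and (F3) give
\[
\|\nabla w\|_{L^n(Q)}\le C\|\bu'\|_{L^{d+2}(Q)}\|\nabla w\|_{L^n(Q)}+CK\|\bz\|_Q .
\]
For small $\rho$ it follows that $\|w\|_Q+\|\nabla w\|_{L^n(Q)}\le C\|\bz\|_Q$. Since $wp\in H_0^1(\Omega)$ for a.e.\ $t$,
\[
\Bigl|\iint_Qw\bz\cdot\nabla p\Bigr|=\Bigl|\iint_Qp\bz\cdot\nabla w\Bigr|\le C\|p\|_{L^{d+2}(Q)}\|\bz\|_Q^2\le\frac14\|\bz\|_Q^2,
\]
after decreasing $\rho$. By \eqref{expand}, \eqref{EL} and \eqref{tilt},
\[
\tfrac14\|\bz\|_Q^2\le J(\bu')-J(\bu)\le\alpha_1(y_d'-y_d,w)_Q\le C\|y_d'-y_d\|_Q\|\bz\|_Q .
\]
This proves both assertions.
\end{proof}

\section{Density of the data with several optimal controls}\label{s4}
Fix a target $y_d\in C_c^\infty(Q)$ and an optimal control $\bu$ for $(\phi,y_d)$. Let $y$, $p$ and $t_*$ be as in Lemma \ref{reg}. We first compute the effect of concentrated perturbations of $\bu$, and then bound the cost of all competitors from below.

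\subsection{Concentrated Perturbations}
Let $x_0\in\Omega$ and $0\le t_0<t_*$. For small $r>0$, write
\[
\hat\theta(\xi,\sigma)=\theta(x_0+r\xi,\,t_0+r^2\sigma).
\]
We treat two cases together. Each has an amplitude $b$ and a linear function $\ell$.
\begin{enumerate}
\item[(A)] After a rotation of coordinates, $\nabla y(x_0,t_0)=a\bm e_1$ with $a>0$. We put $b=ar$ and $\ell(\xi)=\xi_1$.
\item[(B)] Here $t_0=0$, the number $b>0$ is independent of $r$, and $\ell=0$.
\end{enumerate}
In both cases, (F3) and Lemma \ref{reg} show that, as $r\to0$,
\begin{equation}\label{blow}
\frac{\hat y-y(x_0,t_0)}b\to\ell,\quad\frac{\nabla\hat y}b\to\nabla\ell\quad\text{uniformly},\qquad r\hat{\bu}\to0\quad\text{in }L^q,
\end{equation}
on compact subsets of $\mathbb R^d\times[0,\infty)$. The last limit uses $q>d+2$.

A \emph{test pair} consists of a divergence-free field $\bm Z$ and a function $W$, both smooth and compactly supported in $\mathbb R^d\times[0,\sigma_1]$ for some $\sigma_1>0$. In case (A) we also require $W(\cdot,0)=0$. The residual of the pair is
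\[
R=\partial_\sigma W-\nu\nabla^2W+\bm Z\cdot\nabla(\ell+W).
\]
Define $\bz_r\in\U$ by $\hat{\bz}_r=\bm Z/r$ for $0<\sigma<\sigma_1$, and by $\bz_r=\bm0$ at other times. Put
\[
\psi_r(x)=bW\Bigl(\frac{x-x_0}r,0\Bigr),\qquad w_r=S_{\phi+\psi_r}(\bu+\bz_r)-y .
\]

\begin{lemma}\label{pair}
For every test pair and every $t_1\in(t_0,T)$, as $r\to0$,
\begin{gather}
\sup_{0\le\sigma\le\sigma_1}\|\hat w_r(\sigma)/b-W(\sigma)\|_{L^2}\le\int_0^{\sigma_1}\|R(\sigma)\|_{L^2}\,d\sigma+o(1),\label{p1}\\
\|w_r\|_Q^2=o(r^d),\qquad\sup_{t\ge t_1}\|w_r(t)\|=O(r^d),\label{p2}\\
J_{\phi+\psi_r}(\bu+\bz_r)=J_\phi(\bu)+(p(0),\psi_r)+\tfrac12\|\bm Z\|_{L^2}^2\,r^d+o(r^d).\label{p3}
\end{gather}
\end{lemma}
\begin{proof}
We have $L_{\bu+\bz_r}w_r=-\bz_r\cdot\nabla y$ and $w_r(0)=\psi_r$. If $t_0>0$, then $w_r$ vanishes up to time $t_0$. Thus $\omega=\hat w_r/b-W$ vanishes at $\sigma=0$ and on the boundary of the rescaled domain. It solves
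\begin{multline*}
\partial_\sigma\omega-\nu\nabla^2\omega+(r\hat{\bu}+\bm Z)\cdot\nabla\omega+r^2a_0\omega\\
=-R-\bm Z\cdot\nabla(\hat y/b-\ell)-r\hat{\bu}\cdot\nabla W-r^2a_0W .
\end{multline*}
By \eqref{blow}, the last three terms tend to zero in $L^2$. The energy identity gives \eqref{p1}.

For $m=1,2$ we have $\|\psi_r\|_{L^m}+\int_0^T\|\bz_r\cdot\nabla y\|_{L^m}dt\le Cr^{d/m}$. Estimate \eqref{nash} with $(m,n)=(1,2)$ gives the second part of \eqref{p2}. With $m=n=2$ it gives $\|w_r(t)\|^2\le Cr^d$ for all $t$. Hence $\limsup r^{-d}\|w_r\|_Q^2\le C(t_1-t_0)$, and we let $t_1\downarrow t_0$.

Finally, $\|\bz_r\|_Q^2=r^d\|\bm Z\|_{L^2}^2$, and $\nabla p$ is uniformly bounded on the supports of the $\bz_r$. So \eqref{p3} follows from \eqref{expand}, \eqref{EL} and \eqref{p2}.
\end{proof}

\subsection{A Lower Bound for the Cost}
The next estimate needs no second-order condition, and no regularity after time $t_*$.

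\begin{lemma}\label{lower}
Let $0<t_1<t_2<t_*$. There is $C$ with the following property. Let $\bv\in\U$, $\psi\in L^\infty(\Omega)$ and $w=S_{\phi+\psi}(\bv)-y$, and let $p'$ be the adjoint state of $\bv$ for the data $(\phi+\psi,y_d)$. Then
\begin{multline*}
J_{\phi+\psi}(\bv)\ge J_\phi(\bu)+(p(0),\psi)+\tfrac14\|\bv-\bu\|_{Q_{t_1}}^2\\
-C\|w\|_Q^2-C\|p'-p\|_Q\|w\|_{\Omega\times(t_1,t_2)} .
\end{multline*}
\end{lemma}
\begin{proof}
Put $\bz=\bv-\bu$ and $y'=y+w$. For $s\in(t_1,t_2)$, let $\tilde{\bv}$ equal $\bu$ before time $s$ and $\bv$ afterwards. Its state $\tilde y=S_\phi(\tilde{\bv})$ equals $y$ up to time $s$. We split $J_{\phi+\psi}(\bv)-J_\phi(\tilde{\bv})$ at $s$.

By \eqref{dual} and \eqref{EL}, the contribution of $(0,s)$ equals
\[
\frac12\|\bz\|_{Q_s}^2+\frac{\alpha_1}2\|w\|_{Q_s}^2+\iint_{Q_s}w\bz\cdot\nabla p+(p(0),\psi)-(p(s),w(s)).
\]
The integral is at least $-\frac14\|\bz\|_{Q_s}^2-\|\nabla p\|_{L^\infty(Q_{t_2})}^2\|w\|_Q^2$.

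On $(s,T)$, the function $\theta=y'-\tilde y$ solves $L_{\bv}\theta=0$ with $\theta(s)=w(s)$. By \eqref{product}, the remaining contribution, including the terminal cost, equals
\[
(p'(s),w(s))-\frac{\alpha_1}2\int_s^T\|\theta\|^2dt-\frac{\alpha_2}2\|\theta(T)\|^2\ \ge\ (p'(s),w(s))-C\|w(s)\|^2 .
\]
Add the two contributions, use $J_\phi(\tilde{\bv})\ge J_\phi(\bu)$, and average over $s\in(t_1,t_2)$.
\end{proof}

\subsection{A Necessary Condition for Uniqueness on a Ball}
Let $B_k\subset\mathbb R^d$ be the ball of radius $k$ about the origin. Fix $\zeta\in C_c^\infty(B_4)$ with $\zeta=1$ on $B_3$, and put $\Psi(\xi)=\xi_1\zeta(\xi)$.

\begin{lemma}\label{key}
There is $C_*$, depending only on $d$ and $\nu$, with the following property. Put $\psi_r=0$ in case (A) and $\psi_r(x)=b\Psi((x-x_0)/r)$ in case (B). Let $\eps>0$, and assume that for all small $r$,
\begin{equation}\label{hyp}
y_d+\eta\notin\N(\phi+\psi_r)\quad\text{whenever }\eta\in C_c^\infty(Q)\text{ and }\|\eta\|_Q\le\eps .
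\end{equation}
Then $\limsup_{r\to0}b\,r^{1-d/2}\le C_*/(\alpha_1\eps)$.
\end{lemma}
\begin{proof}
\emph{Step 1: two states with a flat midpoint.}
Fix a nonnegative $\mu\in C_c^\infty(1,2)$ with integral one, and let $M(s)=\int_1^s\mu$. For $0\le s\le2$, put
\[
H=\zeta(\xi)\Bigl(\frac\pi2\mu(s+1)(\xi_1^2+\xi_2^2)-\mu(s)\xi_2\Bigr),\qquad\bm V=(-\partial_2H,\partial_1H,0,\dots,0).
\]
During $0<s<1$, the flow of $\bm V$ rotates $B_2$ by the angle $\pi$ in the $(\xi_1,\xi_2)$-plane. Afterwards it translates $B_2$ by $M(s)\bm e_1$.

Let $Y_0(\xi,s)=\xi_1$ in case (A) and $Y_0(\xi,s)=\Psi(\xi)$ in case (B). Let $Y_1$ solve $\partial_sY_1+\bm V\cdot\nabla Y_1=0$, with $Y_1=Y_0$ at $s=0$. On $G=B_1\times(1,2)$ we then have
\[
Y_0=\xi_1,\qquad Y_1=M(s)-\xi_1 .
\]
For $\tau\in(0,1]$, to be fixed later, consider the two test pairs
\[
(\bm0,\ Y_0-\ell)\quad\text{and}\quad\bigl(\tau^{-1}\bm V(\xi,\sigma/\tau),\ Y_1(\xi,\sigma/\tau)-\ell\bigr),\qquad0\le\sigma\le2\tau .
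\]
Both produce the initial perturbation $\psi_r$. Their residuals are $-\nu\nabla^2Y_i(\xi,\sigma/\tau)$, so the integral in \eqref{p1} is at most $C\tau$. Let $\bar y$ be the midpoint of the two resulting states, and write $\theta^\sharp(\xi,s)=\hat\theta(\xi,\tau s)$. By \eqref{blow} and \eqref{p1},
\begin{equation}\label{flat}
\Bigl\|\frac{\bar y^\sharp-y(x_0,t_0)}b-\frac M2\Bigr\|_G\le C_1\tau+o(1),\qquad C_1=C_1(d,\nu).
\end{equation}

\emph{Step 2: a control that almost reaches the midpoint.}
Apply Lemma \ref{mid} with the initial state $\phi+\psi_r$, and use \eqref{p3}. We obtain $\bv_r\in\U$, with state $y'=S_{\phi+\psi_r}(\bv_r)$ and error $e=y'-\bar y$, such that
\begin{equation}\label{upper}
J_{\phi+\psi_r}(\bv_r)+\alpha_1\eps\|e\|_Q\le J_\phi(\bu)+(p(0),\psi_r)+\frac{\|\bm V\|_{L^2}^2}{4\tau}r^d+o(r^d).
\end{equation}
Since $\|\psi_r\|\to0$, the difference $J_{\phi+\psi_r}-J_\phi$ tends to zero uniformly on $\U$. Hence $\|e\|_Q\to0$, and the controls $\bv_r$ are minimizing for $J_\phi$. By \eqref{p2}, $y'\to y$ in $L^2(Q)$. Every limit point of $\bv_r$ is thus an optimal control with state $y$, and Theorem \ref{exist} gives $\bv_r\to\bu$. By Lemma \ref{linear}, the corresponding adjoint states satisfy $\|p'-p\|_Q\to0$.

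Fix $t_0<t_1<t_2<t_*$ and put $w=y'-y$. By \eqref{p2},
\[
\|w\|_Q^2\le2\|e\|_Q^2+o(r^d),\qquad\|w\|_{\Omega\times(t_1,t_2)}\le\|e\|_Q+O(r^d).
\]
The two error terms in Lemma \ref{lower} are therefore $o(1)\|e\|_Q+o(r^d)$. Comparing that lemma with \eqref{upper}, we find
\begin{equation}\label{both}
\frac14\|\bv_r-\bu\|_{Q_{t_1}}^2+\frac{\alpha_1\eps}2\|e\|_Q\le\Bigl(\frac{\|\bm V\|_{L^2}^2}{4\tau}+o(1)\Bigr)r^d .
\end{equation}

\emph{Step 3: the error cannot be too small.}
Put
\[
\bm U=\tau r\,\bv_r^\sharp,\qquad E=\frac{(y')^\sharp-y(x_0,t_0)}b-\frac M2 .
\]
A change of variables gives $\|\tau r(\bv_r-\bu)^\sharp\|_G^2\le\tau r^{-d}\|\bv_r-\bu\|_{Q_{t_1}}^2$. So \eqref{both} and \eqref{blow} imply $\|\bm U\|_G\le\|\bm V\|_{L^2}+o(1)$. Since $M$ does not depend on $\xi$, the state equation becomes
\[
\partial_sE-\nu\tau\nabla^2E+\nabla\cdot(\bm UE)=-\frac\mu2+\frac{\tau r^2}b(f-a_0y')^\sharp\quad\text{in }G .
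\]
The last term tends to zero uniformly, because $y'$ is uniformly bounded. Test with a fixed $\varphi\in C_c^\infty(G)$ satisfying $\iint_G\mu\varphi=2$, and move all derivatives onto $\varphi$. This gives
\[
1-o(1)\le C(1+\nu+\|\bm U\|_G)\|E\|_G .
\]
Hence $\liminf\|E\|_G\ge c_0$, where $c_0=c_0(d,\nu)>0$ does not depend on $\tau$.

Now fix $\tau=\min\{1,c_0/(2C_1)\}$. By \eqref{flat} and \eqref{both},
\[
\frac{c_0}2-o(1)\le\frac{\|e^\sharp\|_G}b\le\frac{\|e\|_Q}{b\,\tau^{1/2}r^{1+d/2}}\le\frac{\|\bm V\|_{L^2}^2+o(1)}{2\alpha_1\eps\,\tau^{3/2}}\cdot\frac{r^{d/2-1}}b .
\]
The assertion follows with $C_*=\|\bm V\|_{L^2}^2/(c_0\tau^{3/2})$.
\end{proof}

\subsection{The Density Theorem}
\begin{theorem}\label{main}
Let $\Gamma$ be smooth, $f\in L^\infty(Q)$, $y_T\in L^2(\Omega)$, $\alpha_1>0$ and $\alpha_2\ge0$.
\begin{enumerate}
\item[(i)] For every $d\ge2$, the pairs $(\phi,y_d)\in C_c^\infty(\Omega)\times C_c^\infty(Q)$ with $y_d\in\N(\phi)$ are dense in $L^2(\Omega)\times L^2(Q)$.
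\item[(ii)] If $d\ge4$ and $\phi\in\mathcal D\setminus\{0\}$, then $\N(\phi)\cap C_c^\infty(Q)$ is dense in $L^2(Q)$.
\item[(iii)] If $\alpha_2=0$ and $\phi\in\mathcal D\setminus\{0\}$, then $\N(\phi)$ is dense in $L^2(Q)$ if and only if $d\ge4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (iii) follows from (ii) and Theorem \ref{local}.

\emph{Proof of (i).} Take $(\phi,y_d)\in C_c^\infty(\Omega)\times C_c^\infty(Q)$ and $\eps>0$. Use case (B) with $b>C_*/(\alpha_1\eps)$. Since $d\ge2$, the conclusion of Lemma \ref{key} is false. So \eqref{hyp} fails for arbitrarily small $r$. As $\psi_r\in C_c^\infty(\Omega)$ and $\|\psi_r\|\to0$, this proves (i).

\emph{Proof of (ii) for $d\ge5$.} Take $y_d\in C_c^\infty(Q)$. Use case (A) with $t_0=0$, at a point where $\nabla\phi(x_0)\ne0$. Then $br^{1-d/2}=ar^{2-d/2}\to\infty$, so \eqref{hyp} fails for every $\eps>0$.

\emph{Proof of (ii) for $d=4$.} Suppose that $\N(\phi)\cap C_c^\infty(Q)$ misses the closed ball of radius $2\eps$ about some $y_d^0\in C_c^\infty(Q)$. Let
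\[
\mathcal B=\{y_d\in C_c^\infty(Q):\ \|y_d-y_d^0\|_Q\le\eps\}.
\]
Each $y_d\in\mathcal B$ has a unique optimal state $y$. Case (A) of Lemma \ref{key} gives $|\nabla y|\le A_1:=C_*/(\alpha_1\eps)$ in $Q_{t_*}$. Hence $t_*=T$ by Lemma \ref{reg}, and
\begin{equation}\label{Abound}
0<A_0:=\|\nabla\phi\|_{L^\infty}\le A(y_d):=\sup_Q|\nabla y|\le A_1\qquad\text{for all }y_d\in\mathcal B .
\end{equation}
We show that a concentrated perturbation of the target raises $A$ in proportion to its norm.

Fix $\chi,\Theta\in C_c^\infty(\mathbb R^4\times(0,1))$ such that $\chi\ge0$, $\iint\chi=1$, and $\Theta=\xi_1\xi_2$ near the support of $\chi$. Let $y_d\in\mathcal B$, and use case (A) at a point where $a\ge A_0/2$. For $\kappa>0$, consider the test pair
\[
\bm Z=\kappa(-\partial_2H,\partial_1H,0,0),\qquad W=\kappa\,\partial_2\Theta,\qquad\text{where }H=\partial_\sigma\Theta-\nu\nabla^2\Theta .
\]
Its residual is $\bm Z\cdot\nabla W$, which is $\kappa^2$ times a fixed function. The quantity
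\[
\Lambda_r(\theta)=-\frac1r\iint\hat\theta\,\partial_1\chi\,d\xi\,d\sigma
\]
is a weighted average of $\partial\theta/\partial x_1$. Since $\partial_1W=\kappa$ on the support of $\chi$, \eqref{blow} and \eqref{p1} give
\[
\Lambda_r(y+w_r)\ge a+a\kappa-Ca\kappa^2-o(1).
\]
For $0<\lambda\le1$, define $\eta_r\in C_c^\infty(Q)$ by $\hat\eta_r=-\lambda r^{-3}\partial_1\chi$. Because $d=4$,
\begin{equation}\label{eta}
(\eta_r,\theta)_Q=\lambda r^4\Lambda_r(\theta),\qquad\|\eta_r\|_Q=\lambda\|\partial_1\chi\|_{L^2},\qquad\eta_r\rightharpoonup0\ \text{ as }r\to0 .
\end{equation}
Let $\bu'$, with state $y'$, be optimal for $y_d+\eta_r$. Compare it with $\bu+\bz_r$ in \eqref{tilt}, and use $J(\bu')\ge J(\bu)$ and \eqref{p3}. We obtain
\[
\Lambda_r(y')\ge\Lambda_r(y+w_r)-\frac{J(\bu+\bz_r)-J(\bu)}{\alpha_1\lambda r^4}\ge a+\frac{A_0\kappa}2-\frac{C_2\kappa^2}\lambda-o(1),
\]
where $C_2$ depends only on $\nu$, $\alpha_1$ and $A_1$. Take $\kappa=A_0\lambda/(4C_2)$ and $c=A_0^2/(48C_2)$. The right side is then $a+3c\lambda-o(1)$. We may choose the point $(x_0,t_0)$ so that also $a\ge A(y_d)-c\lambda$. Consequently, for all small $r$ with $y_d+\eta_r\in\mathcal B$,
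\begin{equation}\label{gain}
A(y_d+\eta_r)\ge A(y_d)+c\lambda .
\end{equation}
The constant $c$ is independent of $y_d$ and $\lambda$.

Let $N$ be a large integer and $\lambda=\eps/(\sqrt{2N}\,\|\partial_1\chi\|_{L^2})$. Starting from $y_d^0$, apply the construction $N$ times to obtain $y_d^1,\dots,y_d^N$. By \eqref{eta},
\[
\lim_{r\to0}\|y_d^k+\eta_r-y_d^0\|_Q^2=\|y_d^k-y_d^0\|_Q^2+\frac{\eps^2}{2N}.
\]
Choosing $r$ small enough at each step, we can therefore keep $\|y_d^k-y_d^0\|_Q^2\le k\eps^2/N$. All the targets then lie in $\mathcal B$, and \eqref{gain} gives $A(y_d^N)\ge cN\lambda$. This grows like $\sqrt N$ and contradicts \eqref{Abound}.
\end{proof}

\section{Conclusion and Outlook}\label{s5}
For (BCP) with a distributed tracking term and homogeneous Dirichlet conditions, the optimal control is unique for generic targets. For smooth domains and bounded sources, however, uniqueness holds on no nonempty $L^2$-open set of pairs $(\phi,y_d)$. If $d\ge4$, the same is true of the targets alone, for each $\phi\in\mathcal D\setminus\{0\}$. By Theorem \ref{generic}, every rule for selecting an optimal control is then discontinuous on a dense set of smooth data.

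Several questions remain open. For $d\le3$, $\alpha_2=0$ and $\phi\in\mathcal D$, we have shown that $\N(\phi)$ is not dense, but not that it is nowhere dense. Our uniqueness and density results do not cover a purely terminal cost ($\alpha_1=0$) or nonhomogeneous boundary values. Finally, the proofs are indirect. Explicit data with several optimal controls would be useful tests for methods such as the nested conjugate gradient algorithm of \cite{GSYY}.

\end{document}
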